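# Clipping Costs Only Its Bias: Optimal Convex Optimization at Every Clipping Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for gradient methods with a fixed clipping threshold $c$ carry two penalties: an error floor, and a slowdown that grows without bound as $c\to0$. Koloskova, Hendrikx and Stich (2023) quantified both for clipped SGD. We determine which of them belongs to clipping itself, by finding the oracle complexity of smooth convex optimization from clipped stochastic gradients.

We show that (i) no algorithm can reach an error below order $R\min\{\sigma,\sigma^2/c\}$, where $\sigma^2$ is the variance and $R$ the initial distance, and (ii) above a constant multiple of this floor, the optimal accelerated complexity of the *unclipped* problem is attainable, up to logarithms, for every $c>0$. The results extend to heavy-tailed noise and to strongly convex functions. Without noise there are no logarithms: we obtain Nesterov's rate from one gradient direction per iteration, with no gradient norms, function values or line searches.

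## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and convex and has unbiased stochastic gradients $g(x,\xi)$. The standard example is $f=\mathbb E f_\xi$ with $g(x,\xi)=\nabla f_\xi(x)$. The algorithm does not see these gradients. A query at $x$ draws a fresh $\xi$ and returns
$$\operatorname{clip}_c(g(x,\xi)),\qquad\text{where}\quad \operatorname{clip}_c(v)=\frac{c\,v}{\max\{\|v\|,c\}}. \tag{1}$$
The threshold $c>0$ is given. For instance, it may be imposed by a privacy mechanism (Abadi et al., 2016).

Koloskova et al. (2023) analyzed SGD with this oracle for arbitrary $c$. In the *deterministic case*, their convex bound with step size $1/L$ is of order $LR^2/T+L^3R^4/(c^2T^2)$. In the *stochastic case*, they showed that clipped SGD reduces the gradient norm to order $\min\{\sigma,\sigma^2/c\}$ and can stall there. They named accelerated methods as a direction for further work.

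These results concern one algorithm. They leave open whether another algorithm can pass the floor, and how fast the floor can be reached. The second question has a real obstacle. Accelerated methods weight gradients by their magnitudes, and clipping erases the magnitudes. Line searches can replace them, but under noise a line search at every iteration is too expensive.

We answer both questions. Our contributions are:

- For deterministic gradients, we give a method with error $O(LR^2/T^2)$ that uses only gradient directions, so its iterates do not depend on $c$ (Theorem 2.1).
- We show that the floor holds for every algorithm, whatever its number of queries (Theorem 3.1).
- Our main result is that the floor is the only cost. Above a constant multiple of it, clipped and unclipped gradients have the same oracle complexity up to logarithms (Theorem 3.2). This holds for every threshold and every noise moment $p\in(1,2]$.

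**Table 1.** Guarantees for reaching $f-f^\star\le\epsilon$ on smooth convex functions with variance $\sigma^2$. Logarithms are omitted.

| reference | threshold | noise | number of queries |
|---|---|---|---|
| Lan (2012) | no clipping | yes | $\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2$ |
| Gorbunov et al. (2020) | chosen by the method | yes | $\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2$ |
| Koloskova et al. (2023), Thm. 2.3 | arbitrary | no | $LR^2/\epsilon+L^{3/2}R^2/(c\sqrt\epsilon)$ |
| Khah et al. (2025), Thm. 4.1 | arbitrary | yes | previous row plus noise terms, above a floor |
| **Theorem 3.2** | arbitrary | yes | $\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2$, above the optimal floor |

### 1.1 Main assumptions

We place the starting point at the origin.

**Assumption 1.1 (Smoothness and convexity).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $f^\star=f(x^\star)$.

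**Assumption 1.2 (Bounded moment).** For some $p\in(1,2]$ and all $x$, we have $\mathbb E g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^p\le\sigma^p$.

We assume no symmetry of the noise and no regularity of $g(\cdot,\xi)$. Algorithms may be randomized and may know $L,R,\sigma,p,c$. The floor is expressed through
$$\delta_c=\min\{\sigma,\ \sigma^p/c^{p-1}\}.$$
The notation $\tilde O(N)$ hides constants depending on $p$ and powers of $\log(N/\beta)$, where $\beta$ is the failure probability.

### 1.2 Related work

**Unclipped complexity.** With full stochastic gradients, the optimal number of queries is of order
$$N^\star(\epsilon)=\sqrt{\frac{LR^2}{\epsilon}}+\Big(\frac{\sigma R}{\epsilon}\Big)^{\frac p{p-1}} \tag{2}$$
(Nemirovski & Yudin, 1983; Nesterov, 1983; Lan, 2012). We use the lower bound in the following form (Rudomanov et al., 2026, Theorem 5.2 with $L_1=0$). Let $4\epsilon\le LR^2$. If a randomized method finds an $\epsilon$-minimizer with probability $3/4$ in every dimension using $N$ queries, then $1+N=\Omega_p(N^\star(\epsilon))$.

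**Thresholds chosen by the method.** Clipping is compatible with acceleration when the method sets the thresholds from the horizon and the problem parameters (Gorbunov et al., 2020; Sadiev et al., 2023). In those analyses the true gradient stays below the threshold. Here it can exceed the threshold by any factor.

**Fixed thresholds.** Chen et al. (2020) exhibited the bias of clipped SGD, and Koloskova et al. (2023) determined its size. Khah et al. (2025) proved high-probability bounds under Assumption 1.2 for any fixed threshold. Lobanov and Koloskova (2026) study how the bias is avoided for overparameterized models. These works analyze clipped SGD and do not determine the complexity of the oracle (1).

**Methods that use directions.** Normalized gradient descent attains the non-accelerated rates (Grimmer, 2019; Orabona, 2023). The closest result to our Theorem 2.1 is by Richtárik and Mahran (2026). Their normalized subspace method accelerates using gradient directions together with minimizations over rays and planes, which they realize with a comparison oracle. It follows the tradition of Nemirovski's plane-search methods. Our proof also balances normalized gaps against descent, but our iteration needs no search.

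**Tools.** We use the robust selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Our nested radii have the scaling of ball-oracle acceleration (Carmon et al., 2020). Choosing a weight after seeing the oracle's answer is related to Carmon et al. (2022). Our second phase has the form of an accelerated proximal method (Monteiro & Svaiter, 2013). Its inner loop uses the fact that weight decay confines bounded updates to a ball (Xie & Li, 2024). A normalized phase followed by an accelerated one also appears in Rudomanov et al. (2026), where gradient norms are observed.

## 2 Deterministic Setting

Let $\sigma=0$. For every $c$, the oracle (1) reveals the direction of the gradient, and we use nothing else.

### 2.1 Convex functions

The method runs in epochs $K=4,8,16,\dots$. Each epoch starts from $z_0=0$ and from the output $y_0$ of the previous epoch, with $y_0=0$ in the first. Put $\tau=1/K$, $n=12K$ and $h=R/\sqrt n$. For $t=0,\dots,n-1$:
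$$
\begin{aligned}
&x_t=(1-\tau)y_t+\tau z_t,\qquad u_t=\nabla f(x_t)/\|\nabla f(x_t)\|,\\
&b_t>0\ \text{ solves }\ b_t\big(b_t-\langle u_t,z_t-y_t\rangle\big)=h^2,\\
&z_{t+1}=z_t-b_tu_t,\qquad y_{t+1}=x_t-\tau b_tu_t .
\end{aligned}\tag{3}
$$
The epoch outputs $y_n$. If some $\nabla f(x_t)$ vanishes, the method stops and returns $x_t$.

**Theorem 2.1 (Convex).** Under Assumption 1.1, after $T\ge48$ queries the latest output $y$ of (3) satisfies
$$f(y)-f^\star=O(LR^2/T^2).$$
If smoothness is replaced by $\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\kappa$ with $\kappa\in[0,1]$, the same method has error $O(HR^{1+\kappa}/T^{(1+3\kappa)/2})$.

**Comparison to the unclipped method.** Iteration (3) is Nesterov's scheme with $b_t$ standing in for the gradient norm. The quadratic equation makes the predicted decrease $\langle b_tu_t,y_t-y_{t+1}\rangle$ equal to the constant $\tau h^2$. If $b_t$ underestimates the gradient by some factor, the actual decrease of $f$ is larger by that factor. If it overestimates, the progress of $z_t$ toward $x^\star$ is larger by that factor. The product of the two gains does not involve the unknown norm.

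**Comparison to prior work.** The rate is optimal even among methods that see full gradients. Unlike the bound for clipped gradient descent, it has no term in $c$. The only parameter of the method is $R$.

### 2.2 Strongly convex functions

If $f$ is $\mu$-strongly convex, Theorem 2.1 halves the distance bound in $O(\sqrt{L/\mu})$ queries. Restarting gives $\|x-x^\star\|^2\le\epsilon$ after $O(\sqrt{L/\mu}\,\log(2+R^2/\epsilon))$ queries, for every $c$. So the initial slow phase of clipped gradient descent (Koloskova et al., 2023, Theorem 2.5) can be avoided.

## 3 Stochastic Functions

### 3.1 A bias that no algorithm avoids

**Theorem 3.1 (Error floor).** Let $c,\sigma,L,R>0$ and $p\in(1,2]$. For every algorithm using the oracle (1), with any number of queries, there is a one-dimensional problem satisfying Assumptions 1.1 and 1.2 on which, with probability at least $1/2$, the output $\hat x$ has
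$$|f'(\hat x)|\ge\frac{\min\{\delta_c,LR\}}{25},\qquad f(\hat x)-f^\star\ge\frac{\min\{\delta_cR,LR^2\}}{104}.$$
For $\mu$-strongly convex problems with $L\ge4\mu$, the corresponding bound is $f(\hat x)-f^\star\ge\min\{\delta_c^2/\mu,\mu R^2\}/2600$. In both cases every sample loss is convex and $L$-smooth.

*Proof sketch.* Like Koloskova et al. (2023), we use rare large gradients. In their example, an algorithm could measure the outlier by querying a distant point where it is not clipped. We perturb the outliers only where they are clipped. This gives two problems with identical oracles whose minimizers have opposite signs. See Appendix C.5.

### 3.2 Convergence results

We now state the main result.

**Theorem 3.2 (Every threshold).** There is an absolute constant $C$ with the following property. Suppose Assumptions 1.1 and 1.2 hold, and let $c>0$, $\beta\in(0,1/4]$ and
$$C\,\delta_cR\le\epsilon\le LR^2.$$
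Then an algorithm using the oracle (1) returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon$, with probability at least $1-\beta$, after at most
$$\tilde O\bigg(\sqrt{\frac{LR^2}{\epsilon}}+\Big(\frac{\sigma R}{\epsilon}\Big)^{\frac p{p-1}}\bigg)$$
queries. The bound, including its logarithms, is independent of $c$ and $d$.

**Comparison to the unclipped problem.** A clipped gradient can be computed from an unclipped one, so the lower bound (2) applies to (1). For $\epsilon<LR^2/104$ and success probability $3/4$, the complexity is therefore
$$
\begin{cases}\tilde\Theta\big(N^\star(\epsilon)\big)&\text{if }\epsilon\ge C\delta_cR,\\ \infty&\text{if }\epsilon<\delta_cR/104.\end{cases}
$$
Apart from a window of constant ratio, every accuracy is either unreachable or reachable at the unclipped speed.

**Comparison to prior work.** Take $p=2$. A threshold of order $\sigma^2R/\epsilon$ suffices for the optimal rate, however large $L$ is. It is also necessary when $\epsilon<\min\{\sigma R,LR^2\}/104$. When $\epsilon\ge C\sigma R$, every positive threshold suffices. The fixed-threshold guarantees in Table 1 are not accelerated and diverge as $c\to0$.

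*Proof sketch (Theorem 3.2).* Let $u=\operatorname{clip}_c(g)/c$. We show that for a hidden scale $w=w(x)$,
$$\|w\,\mathbb Eu-\nabla f(x)\|=O(\delta_c),\qquad \operatorname{Var}(u)=O(\delta_c/w).$$
Thus directions are noisy only where $w$ is small, and at such points a direction excludes a large region. The algorithm has two phases.

**First phase.** A robust version of (3) takes about $K$ steps on a ball of radius $r$ without knowing $w$. It loses about $\delta_cr\sqrt K$ to noise, which is too much when $r=R$. We therefore nest it inside itself. The inner run uses radius $r\approx RK^{-3/2}$, where the loss is affordable. Its directions are combined into one direction whose variance parameter is smaller by a factor $\sqrt K$. This cancels the factor $\sqrt K$ in the outer run. With $T\approx K^2$ queries we reach error
$$O(\delta_cR)+\tilde O\big(LR^2/T^2+cR/\sqrt T\big).$$

**Second phase.** If the last term dominates, then $c$ is large enough for gradient norms to be seen near the iterates. We run stochastic acceleration, but first move each query point to a point whose gradient is below $c/2$. Each move decreases the potential in proportion to its cost. From an initial error $\Delta$, all moves together cost $\tilde O(L\Delta/c^2)$ extra queries. For the $\Delta$ left by the first phase, this is $\tilde O(\sqrt{LR^2/\epsilon})$.

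The complete proof is in Appendices A and C.

### 3.3 Extension to strongly convex functions

**Corollary 3.3.** Suppose in addition that $f$ is $\mu$-strongly convex and $64C^2\delta_c^2/\mu\le\epsilon\le\mu R^2$. Then error $\epsilon$ is reached with probability at least $1-\beta$ using
$$\tilde O\bigg(\sqrt{\frac L\mu}\,\log\frac{2\mu R^2}{\epsilon}+\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{\frac p{2(p-1)}}\bigg)$$
queries.

*Proof.* For $j=0,1,\dots$, apply Theorem 3.2 centered at the current point, with radius $R_j=2^{-j}R$ and accuracy $\epsilon_j=\mu R_j^2/8$. By strong convexity the new point is within $R_j/2$ of $x^\star$. Stop after the first stage with $\epsilon_j\le\epsilon$. Every stage has $\epsilon_j\ge\epsilon/8\ge8C^2\delta_c^2/\mu$, which gives $\epsilon_j\ge C\delta_cR_j$. Divide $\beta$ equally among the stages and add their costs. The noise terms form a geometric series. ∎

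By Theorem 3.1, the floor $\delta_c^2/\mu$ is optimal up to a constant when $L\ge4\mu$.

## 4 Conclusion

For smooth convex problems, a clipping threshold determines which accuracies can be reached. Up to logarithms, it does not affect how many gradients are needed to reach them.

The stochastic algorithm is built to settle the complexity, and its constants are too large for practice. We do not know whether its logarithms can be removed. We also have not treated added privacy noise or $(L_0,L_1)$-smoothness.

## References

- Abadi, M., et al. Deep learning with differential privacy. CCS, 2016.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford, A. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
- Chen, X., Wu, Z. S., Hong, M. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.
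- Gorbunov, E., Danilova, M., Gasnikov, A. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS, 2020.
- Grimmer, B. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.
- Hsu, D., Sabato, S. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- Khah, S. V., Chezhegov, S., Farahmand, S., Horváth, S., Gorbunov, E. Differentially private Clipped-SGD: High-probability convergence with arbitrary clipping level. arXiv:2507.23512, 2025.
- Koloskova, A., Hendrikx, H., Stich, S. U. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML, 2023.
- Lan, G. An optimal method for stochastic composite optimization. Math. Program., 2012.
- Lobanov, A., Koloskova, A. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800, 2026.
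- Monteiro, R. D. C., Svaiter, B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.
- Orabona, F. Normalized gradients for all. arXiv preprint, 2023.
- Richtárik, P., Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- Rudomanov, M., Fomin, I., Gasnikov, A. V., Stonyakin, F. S. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026.
- Sadiev, A., et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML, 2023.
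- Xie, S., Li, Z. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

## A Implications of the noise assumption

Write $\zeta=g(x,\xi)-\nabla f(x)$. The upper bounds use Assumption 1.2 only through unbiasedness and a number $\delta>0$ such that
$$\mathbb E\min\{\|\zeta\|,\|\zeta\|^2/c\}\le\delta\quad\text{for all }x. \tag{4}$$
Any positive $\delta\ge\delta_c$ works, because $\mathbb E\|\zeta\|\le\sigma$ and $\min\{t,t^2/c\}\le t^p/c^{p-1}$.

At a given point $x$, define
$$G=\|\nabla f(x)\|,\qquad W=\max\{G,c\},\qquad w=\mathbb E\max\{\|g\|,c\},$$
$$u=\operatorname{clip}_c(g)/c,\qquad \bar u=\mathbb Eu,\qquad u^\circ=\nabla f(x)/W.$$

**Lemma A.1 (Hidden scale).**

- (a) $G\le w\le G+2c+\delta$.
- (b) $\|w\bar u-\nabla f(x)\|\le4\delta$.
- (c) $\mathbb E\|u-u^\circ\|^2\le\min\{4\delta/c,\ 8\delta/w\}$.
- (d) The average $\hat u$ of $B$ independent copies of $u$ satisfies $w\,\mathbb E\|\hat u-\bar u\|\le2\sqrt{\delta c/B}+8\delta$.

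*Proof.* Let $A=\max\{\|g\|,c\}$, so that $g=Au$ and $|A-W|\le\|\zeta\|$. Together with Jensen's inequality, this gives $0\le w-W\le\mathbb E\|\zeta\|\le c+\delta$, which proves (a).

Let $\phi=\min\{1,\|\zeta\|/c\}$. From $W(u-u^\circ)=\zeta-(A-W)u$ and $\|u\|,\|u^\circ\|\le1$ we get
$$W\|u-u^\circ\|\le2\|\zeta\|,\qquad\|u-u^\circ\|\le2\phi.$$
Since $\phi$ is a nondecreasing function of $\|\zeta\|$, Chebyshev's association inequality gives $\mathbb E\|\zeta\|\,\mathbb E\phi\le\mathbb E[\|\zeta\|\phi]\le\delta$.

For (b), use $\nabla f(x)-w\bar u=\mathbb E[(A-w)(u-u^\circ)]$ and $|A-w|\le\|\zeta\|+\mathbb E\|\zeta\|$.

For (c), use $W\,\mathbb E\|u-u^\circ\|^2\le4\mathbb E[\|\zeta\|\phi]\le4\delta$ and $(w-W)\mathbb E\|u-u^\circ\|^2\le4\mathbb E\|\zeta\|\,\mathbb E\phi\le4\delta$.

For (d), split $w(u-u^\circ)=X_1+X_2$ with $X_1=W(u-u^\circ)\mathbf 1\{\|\zeta\|\le c\}$. The same bounds give $\mathbb E\|X_1\|^2\le4\delta c$ and $\mathbb E\|X_2\|\le4\delta$. The centered averages of $X_1$ and $X_2$ therefore have expected norms at most $2\sqrt{\delta c/B}$ and $8\delta$. ∎

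**Lemma A.2 (Selection; Nemirovski & Yudin, 1983).** Let $Y_1,\dots,Y_k$ be independent with $\mathbb E\|Y_i-Y^\ast\|\le a$ for a fixed vector $Y^\ast$. Select the $Y_i$ that is the center of the smallest ball containing more than half of the points. With probability at least $1-\exp(-k/18)$, it lies within $9a$ of $Y^\ast$.

*Proof.* By the Markov and Hoeffding inequalities, with this probability more than half of the points lie within $3a$ of $Y^\ast$. The selected ball then has radius at most $6a$ and contains one of those points. ∎

We say that a selection *succeeds* when this conclusion holds. Let $\mathrm{Est}_B(x)$ be the selection among $k$ independent copies of $\hat u$. It costs $kB$ queries, and its output $q$ always has $\|q\|\le1$. Apply Lemma A.2 with $Y^\ast=\bar u$ and $a=\mathbb E\|\hat u-\bar u\|$. On success, Lemma A.1 gives
$$w\|q-\bar u\|\le\sqrt{\nu_Bw},\qquad\|wq-\nabla f(x)\|\le\gamma_B, \tag{5}$$
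where $\nu_B=648\delta/B$ and $\gamma_B=76\delta+18\sqrt{\delta c/B}$.

## B Deterministic proofs

**Proof of Theorem 2.1.** Consider one epoch. Write $\Delta(x)=f(x)-f^\star$ and
$$a_t=\langle u_t,z_t-y_t\rangle,\qquad G_t=\|\nabla f(x_t)\|,\qquad\lambda_t=b_t/G_t,\qquad e_t=L\tau^2b_t^2/2.$$
Convexity gives $f(x_t)\le f(y_t)+\tau G_ta_t$. Smoothness gives $f(y_{t+1})\le f(x_t)-\tau G_tb_t+e_t$. Since $b_t-a_t=h^2/b_t$,
$$f(y_{t+1})\le f(y_t)-\tau h^2/\lambda_t+e_t,\qquad f(y_{t+1})\le f(x_t)+e_t. \tag{6}$$

Convexity also gives $\langle u_t,z_t-x^\star\rangle\ge(1-\tau)a_t+\Delta(x_t)/G_t$. Using $a_tb_t=b_t^2-h^2$,
$$\|z_{t+1}-x^\star\|^2\le\|z_t-x^\star\|^2-2\lambda_t\Delta(x_t)+2h^2-(1-2\tau)b_t^2.$$
Sum over $t$, with $\tau\le1/4$ and $nh^2=R^2$. This yields
$$\sum_t\lambda_t\Delta(x_t)\le\tfrac32R^2,\qquad\sum_tb_t^2\le6R^2.$$
In particular $\mathcal E:=\sum_te_t\le3LR^2/K^2$.

By (6), $\sum_t1/\lambda_t\le(\Delta(y_0)+\mathcal E)/(\tau h^2)$. The Cauchy–Schwarz inequality now gives
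$$\min_t\Delta(x_t)\le\frac1{n^2}\sum_t\lambda_t\Delta(x_t)\sum_t\frac1{\lambda_t}\le\frac{3(\Delta(y_0)+\mathcal E)}{2n\tau}=\frac{\Delta(y_0)+\mathcal E}8.$$
By (6) again, $\Delta(y_n)\le\min_t\Delta(x_t)+\mathcal E$. Hence
$$\Delta(y_n)\le\tfrac18\Delta(y_0)+\tfrac98\mathcal E. \tag{7}$$
Starting from $\Delta(0)\le LR^2/2$, induction shows that epoch $K$ ends with error at most $7LR^2/K^2$. It ends after fewer than $24K$ queries in total, which proves the first claim.

In the Hölder case, (6) holds with $e_t=H(\tau b_t)^{1+\kappa}$. Hölder's inequality gives
$$\mathcal E\le H\tau^{1+\kappa}n^{(1-\kappa)/2}(6R^2)^{(1+\kappa)/2}=O\big(HR^{1+\kappa}K^{-(1+3\kappa)/2}\big).$$
Since $(1+3\kappa)/2\le2$ and $\Delta(0)\le HR^{1+\kappa}$, the same induction applies to (7). ∎

## C Stochastic proofs

### C.1 Preliminaries

Fix an integer $K\ge16$. We write $\mathcal B(o,r)$ for the closed ball with center $o$ and radius $r$, and $\Pi$ for Euclidean projection.

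**Lemma C.1 (Line search).** Let $\|y-y'\|\le R$. With $O(\log K)$ calls to $\mathrm{Est}_B$ we can compute a point $\mathrm{LS}(y,y')$ of the segment $[y,y']$ such that, if all calls succeed,
$$f(\mathrm{LS}(y,y'))\le\min\{f(y),f(y')\}+\gamma\|y-y'\|,\qquad\gamma=\gamma_B+LR/K^5. \tag{8}$$

*Proof.* Let $l=\|y'-y\|$ and $\varphi(\theta)=f(y+\theta(y'-y))$. Call a queried $\theta$ *positive* if its estimate $q$ has $\langle q,y'-y\rangle\ge0$, and *negative* otherwise. By (5), positive points have $\varphi'\ge-\gamma_Bl$ and negative points have $\varphi'\le\gamma_Bl$.

If $0$ is positive, return $y$. Otherwise, if $1$ is negative, return $y'$. In the remaining case bisect $\lceil5\log_2K\rceil$ times, keeping a negative left endpoint and a positive right endpoint, and return the left one. Since $\varphi'$ is $Ll^2$-Lipschitz, $|\varphi'|\le\gamma l$ there. In each case convexity gives (8). ∎

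The next definition describes a descent step together with a lower bound on $f$ whose scale is unknown.

**Definition C.2.** A *$(\rho,e,\nu)$-cut at $o$* is a pair $(y,q)$ with $\|y-o\|\le4\rho$ and $\|q\|\le1$ such that, for some $w>0$ and all $x$,
$$f(x)\ge f(y)+w\big(\rho+\langle q,x-o\rangle\big)-e-\big(4\delta+\sqrt{\nu w}\big)\|x-o\|. \tag{9}$$

**Lemma C.3 (Basic cut).** Suppose $q=\mathrm{Est}_B(o)$ succeeds. Let $y=o-\rho q$ and $e=87\rho(c+\delta)+L\rho^2/2$. With $w$ and $\bar u$ taken at $o$, for all $x$,
$$f(x)\ge f(y)+w\big(\rho+\langle\bar u,x-o\rangle\big)-e-4\delta\|x-o\|. \tag{10}$$
In particular, $(y,q)$ is a $(\rho,e,\nu_B)$-cut at $o$.

*Proof.* By (5), Lemma A.1(a) and $\gamma_B\le85\delta+9c$,
$$\langle\nabla f(o),q\rangle\ge G^2/w-\gamma_B\ge2G-w-\gamma_B\ge w-87(c+\delta).$$
Smoothness then gives $f(o)\ge f(y)+w\rho-e$. Convexity and Lemma A.1(b) give (10), and (5) gives (9). ∎

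### C.2 First part of the proof: acceleration with unknown scales

A *run* takes a center $o$, a radius $r$, a point $y_0\in\mathcal B(o,2r)$ and an integer $m$. Put
$$\tau=1/K,\qquad h=r/\sqrt K,\qquad\rho=\tau h,\qquad n=mK,\qquad z_0=o.$$
For $t=0,\dots,n-1$, the run performs
$$
\begin{aligned}
&x_t=(1-\tau)y_t+\tau z_t, &&(y_t',q_t)=\text{a }(\rho,e,\nu)\text{-cut at }x_t,\\
&a_t=\langle q_t,z_t-y_t\rangle, &&b_t=\frac{h^2}{8\max\{h-a_t,\ h/2\}},\\
&z_{t+1}=\Pi_{\mathcal B(o,r)}(z_t-b_tq_t), &&y_{t+1}=\mathrm{LS}(y_t,y_t').
\end{aligned}
$$
Since $4h\le r$, induction shows that all $y_t,y_t',x_t$ lie in $\mathcal B(o,2r)$. Consequently
$$\|y_t-x_t\|\le3\tau r,\qquad\|y_t-y_t'\|\le4\tau r,\qquad\|x-x_t\|\le3r\ \text{ for }x\in\mathcal B(o,r).$$
Note also that $b_t\le h/4$.

Let $w_t$ be the scale of the $t$-th cut. For the analysis only, define
$$\lambda_t=b_t/w_t,\qquad\Lambda=\sum_t\lambda_t,\qquad S(x)=\sum_tb_t\big(\langle q_t,x_t-x\rangle+h/8\big),$$
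$$\mathcal E=Ke+12\delta r+18\nu r\sqrt K+4\gamma r. \tag{11}$$

**Lemma C.4.** Suppose all cuts satisfy (9) and all line searches satisfy (8). Let $M>0$ be such that
$$m\ge48+15\ln\Big(1+\frac{f(y_0)-f^\star+m\mathcal E}{M}\Big). \tag{12}$$
Then for every $x\in\mathcal B(o,r)$,
$$\sum_t\lambda_tf(y_t')\ge\Lambda\big(f(y_n)-M-m\mathcal E\big)+S(x)+r^2, \tag{13}$$
$$f(y_n)\le f(x)+M+(m+1)\mathcal E. \tag{14}$$

*Proof.* We repeatedly use
$$3r\sqrt{\nu w_t}\le w_th/8+18\nu r\sqrt K. \tag{15}$$

**Decrease of $f$.** Call $t$ a *descent step* if $a_t\le h/2$. Put $d_t=\frac34\tau w_t(h-a_t)$ on descent steps and $d_t=0$ otherwise. On descent steps,
$$\lambda_td_t=3\tau h^2/32. \tag{16}$$
Apply (9) at $y_t$ and use (15):
$$f(y_t)\ge f(y_t')+\tau w_t(7h/8-a_t)-\tau(\mathcal E-4\gamma r).$$
On descent steps the middle term is at least $d_t$. The line search loses at most $4\tau\gamma r$. So on every step,
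$$f(y_{t+1})\le\min\{f(y_t)-d_t,\ f(y_t')\}+\tau\mathcal E.$$
With $D_t=\sum_{j>t}d_j$, summation gives
$$f(y_t')\ge f(y_n)+D_t-m\mathcal E,\qquad D_{-1}\le f(y_0)-f^\star+m\mathcal E. \tag{17}$$

**Progress of $z$.** Nonexpansiveness of the projection gives $\sum_tb_t\langle q_t,z_t-x\rangle\le r^2/2+\sum_tb_t^2/2$. Also $\langle q_t,x_t-z_t\rangle=-(1-\tau)a_t$. Hence
$$S(x)\le\frac{r^2}2+\sum_tb_t\Big(\frac h4-(1-\tau)a_t\Big).$$
On a descent step, the summand is at most $b_t(h-a_t)=h^2/8$. On any other step we have $b_t=h/4$ and $a_t>h/2$, so the summand is at most $-h^2/32$.

**Combining the two.** Call a descent step *long* if $d_t>\frac\tau2(D_t+M)$. At a long step, $D_{t-1}+M>(1+\tau/2)(D_t+M)$. By (17) there are at most $3K\ell$ long steps, where $\ell$ is the logarithm in (12). At every other descent step, (16) gives $\lambda_t(D_t+M)\ge3h^2/16$.

After subtracting $\lambda_t(D_t+M)$, each summand is thus at most $-h^2/32$, except on long steps, where it is at most $h^2/8$. Since $Kh^2=r^2$,
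$$S(x)-\sum_t\lambda_t(D_t+M)\le\frac{r^2}2-\frac{nh^2}{32}+3K\ell\cdot\frac{5h^2}{32}=\frac{16-m+15\ell}{32}\,r^2\le-r^2.$$
Together with (17), this proves (13).

Finally, (9) and (15) give $\sum_t\lambda_tf(y_t')\le\Lambda(f(x)+\mathcal E)+S(x)$. Comparing with (13) proves (14). ∎

The next lemma shows that a whole run yields a cut, with a larger radius and less noise.

**Lemma C.5 (Aggregated cut).** Perform a run from $y_0=o$ with the basic cuts of Lemma C.3, so that $\nu=\nu_B$. Afterwards draw fresh averages $\hat u_t$ of $B$ samples at the points $x_t$, and form $\sum_tb_t\hat u_t$. Let $V$ be the selection among $k$ independent copies of this sum. If all selections succeed and (12) holds, then
$$\Big(y_n,\ \frac V{r+\|V\|}\Big)\quad\text{is an}\quad\Big(\frac r2,\ M+(m+2)\mathcal E,\ \frac{\nu}{4\sqrt K}\Big)\text{-cut at }o.$$

*Proof.* Let $\bar V=\sum_tb_t\bar u_t$, where $\bar u_t$ is the mean of $u$ at $x_t$. Conditionally on the run, each copy has mean $\bar V$. By Lemma A.1(c), its variance is at most $\sum_t8\delta b_t^2/(Bw_t)\le2\delta h\Lambda/B$. A successful selection therefore gives
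$$\|V-\bar V\|^2\le\nu h\Lambda/4. \tag{18}$$

Choose $\hat x\in\mathcal B(o,r)$ with $\langle\bar V,o-\hat x\rangle=r\|\bar V\|$. For arbitrary $x$, split $x-x_t=(x-\hat x)+(\hat x-x_t)$ in (10). In the second part replace $\bar u_t$ by $q_t$, using (5) and (15). Since $\|x-x_t\|\le\|x-o\|+2r$, we obtain
$$f(x)\ge f(y_t')+w_t\langle\bar u_t,x-\hat x\rangle-w_t\big(\langle q_t,x_t-\hat x\rangle+h/8\big)-\mathcal E-4\delta\|x-o\|.$$
Average with weights $\lambda_t/\Lambda$ and apply (13) at $\hat x$:
$$f(x)\ge f(y_n)-M-(m+1)\mathcal E-4\delta\|x-o\|+\frac{r^2+r\|\bar V\|+\langle\bar V,x-o\rangle}{\Lambda}.$$

Put $q=V/(r+\|V\|)$, $w'=(r+\|V\|)/\Lambda$ and $\nu'=\nu/(4\sqrt K)$. Since $1/\Lambda\le w'/r$, (18) gives $\|V-\bar V\|/\Lambda\le\sqrt{\nu'w'}$. The last fraction above is therefore at least
$$w'\big(r+\langle q,x-o\rangle\big)-\sqrt{\nu'w'}\,\big(r+\|x-o\|\big).$$
Now $r\sqrt{\nu'w'}\le w'r/2+\nu'r/2\le w'r/2+\mathcal E$, which gives (9) with radius $r/2$. Finally, $\|y_n-o\|\le2r=4(r/2)$. ∎

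**Proposition C.6 (First phase).** There is an absolute constant $C_1\ge1$ such that, with $O(K^2\log^4K\,\log(K/\beta))$ queries, we obtain $y\in\mathcal B(0,2R)$ satisfying, with probability at least $1-\beta/2$,
$$f(y)-f^\star\le C_1\Big(\delta R+\Big(\frac{cR}K+\frac{LR^2}{K^4}\Big)\ln K\Big).$$

*Proof.* The *outer runs* have center $0$, radius $R$ and $m=65$. Their line searches use batch size $K$. Each of their cuts is produced by Lemma C.5 from an *inner run* with
$$r_1=2RK^{-3/2},\qquad m_1=\lceil48+90\ln K\rceil.$$
The inner cuts and line searches use batch size $m_1$. The basic cuts have radius $2RK^{-3}$. Assume for now that all selections succeed.

**Inner runs.** Let $\mathcal E_1$ be the quantity (11) for an inner run. Then
$$K\mathcal E_1=O\bigg(\frac{(c+\delta)R}K+\frac{LR^2}{K^4}+\frac{\delta R}{\sqrt K}+\frac{\delta R}{m_1}+R\sqrt{\frac\delta{m_1}\cdot\frac cK}\bigg)=O\Big(\frac{\delta R}{m_1}+\frac{cR}K+\frac{LR^2}{K^4}\Big),$$
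where we used $m_1=O(\sqrt K)$.

An inner run starts in $\mathcal B(0,2R)$, where $f-f^\star\le5LR^2$. Also $\mathcal E_1\ge2LR^2/K^5$. With $M=m_1\mathcal E_1$, the logarithm in (12) is at most $\ln(2+K^5)\le6\ln K$, so (12) holds. Each inner run therefore supplies a cut with
$$\rho=RK^{-3/2},\qquad e=(2m_1+2)\mathcal E_1,\qquad\nu=O(\delta/\sqrt K).$$

**Outer runs.** Their line searches have $\gamma=O(\delta+c/K+LR/K^5)$. Their quantity (11) is thus
$$\mathcal E_2=O\Big(\delta R+m_1\Big(\frac{cR}K+\frac{LR^2}{K^4}\Big)\Big).$$
Take $M=(f(y_0)-f^\star+65\mathcal E_2)/2$. Then (12) holds because $65\ge48+15\ln3$. Inequality (14) at $x^\star$ gives
$$f(y_n)-f^\star\le\tfrac12\big(f(y_0)-f^\star\big)+99\,\mathcal E_2.$$
Perform $\lceil4\log_2K\rceil$ outer runs. Start the first at $0$ and each later one at the previous output. The final error is at most $LR^2/K^4+198\mathcal E_2$.

**Cost.** There are $O(K\log K)$ outer steps, each using $O(Kk\log^3K)$ queries. There are $O(K^2\log^3K)$ selections in total. By a union bound, some $k=O(\log(K/\beta))$ makes all of them succeed with probability at least $1-\beta/2$. ∎

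### C.3 Second part of the proof: acceleration at unclipped points

Assume now that $c\ge C_0\delta$, where $C_0=(18\cdot10^6)^2$. An *estimate* at $y$ is the selection $v(y)$ among $k$ single answers of the oracle. It always has $\|v(y)\|\le c$. By Lemmas A.1(c) and A.2, with probability at least $1-\exp(-k/18)$,
$$\|v(y)-\operatorname{clip}_c(\nabla f(y))\|\le18\sqrt{\delta c}\le10^{-6}c. \tag{19}$$

**Procedure $\mathrm{Unclip}(x)$.** If $\|v(x)\|\le0.49c$, return $x$. Otherwise perform the following round for $\omega=L,L/2,L/4,\dots$, writing $s=\omega(y-x)$.

1. Set $y=x$.
2. While $\|v(y)+s\|>c/100$, replace $y$ by $y-\frac{10^{-6}}L\,(v(y)+s)$.
3. If $\|s\|\le c/3$, return $y$.

**Lemma C.7.** Suppose all estimates satisfy (19). Then $\mathrm{Unclip}(x)$ returns a point $\tilde x$ with
$$\|\nabla f(\tilde x)\|\le c/2,\qquad P:=\langle\nabla f(\tilde x),x-\tilde x\rangle\ge0,$$
after $O\big((1+LP/c^2)\log(2+\|\nabla f(x)\|/c)\big)$ estimates.

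*Proof.* The claim is immediate if the initial test returns $x$. Assume it does not, so that $\|\nabla f(x)\|\ge0.48c$.

**Length of a round.** Each update replaces $s$ by a convex combination of $s$ and $-v(y)$. Hence $\|s\|\le c$ throughout. Define
$$F(y)=f(y)+\tfrac\omega2\|y-x\|^2,\qquad\psi=\operatorname{clip}_c(\nabla f(y))+s.$$
With $W$ and $u^\circ$ taken at $y$, we have $\nabla F=\psi+(W-c)u^\circ$ and $\|\nabla F\|\le2W$. If $W>c$, then $\|u^\circ\|=1$, and $\|s\|\le c$ implies $\|\psi\|^2\le2c\langle u^\circ,\psi\rangle$. So in all cases
$$\langle\nabla F,\psi\rangle\ge\frac{W\|\psi\|^2}{2c}.$$

When an update is made, $\|\psi\|\ge c/101$. By (19), $\langle\nabla F,v(y)+s\rangle\ge4\cdot10^{-5}Wc$. The function $F$ is $2L$-smooth and $\|v(y)+s\|\le2c$. The update therefore decreases $F$ by at least $10^{-11}Wc/L$.

Let $\Gamma$ be $F(y)$ minus the minimum of $F$ over $\mathcal B(x,c/\omega)$. Convexity gives $\Gamma\le4Wc/\omega$. So each update decreases $\Gamma$ by $\Omega(\max\{\omega\Gamma,c^2\}/L)$. The round thus ends after
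$$O\big((L/\omega)\log(2+\|\nabla f(x)\|/c)\big) \tag{20}$$
estimates, with $\|\psi\|\le c/99$. At that point $\nabla f(y)=(W/c)(\psi-s)$, where $W/c\ge1$.

**Termination.** Suppose a round ends with $\|s\|>c/3$. Then $\|\psi\|\le\|s\|/33$. The inequality $\langle\nabla f(y),y-x^\star\rangle\ge0$ becomes $\langle\psi-s,\ s/\omega+x-x^\star\rangle\ge0$. This forces $\omega\ge c/(4\|x-x^\star\|)$, so some round returns.

**The last round.** Here $\|\psi-s\|\le c/3+c/99\le c/2$. The gradient is therefore not clipped, and $\nabla f(y)=\psi-s$. We claim that $\|s\|\ge c/20$.

If $\omega=L$, the claim follows from
$$0.48c\le\|\nabla f(y)\|+L\|y-x\|\le2\|s\|+c/99.$$
Otherwise let $y',s',\psi'$ be the final values of the previous round, so $\|s'\|>c/3$. Suppose $\|s\|<c/20$. Then $\|s\|\le0.15\|s'\|$ and $\|\psi\|,\|\psi'\|\le\|s'\|/33$. The vector $\bar s=\omega(y'-y)=s'/2-s$ has norm at most $0.65\|s'\|$. It follows that
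$$\langle\nabla f(y'),\bar s\rangle\le\langle\psi'-s',\bar s\rangle\le-0.33\|s'\|^2,\qquad|\langle\nabla f(y),\bar s\rangle|\le0.12\|s'\|^2.$$
This contradicts $\langle\nabla f(y')-\nabla f(y),y'-y\rangle\ge0$ and proves the claim.

Consequently $P=\langle s-\psi,s\rangle/\omega\ge c^2/(600\omega)$. Summing the geometric series (20) over the rounds completes the proof. ∎

**Proposition C.8 (Second phase).** Let $c\ge C_0\delta$, $\ 108\delta R\le\epsilon\le LR^2$ and $\epsilon\le\Delta\le5LR^2$. Given $y_0$ with $f(y_0)-f^\star\le\Delta$, we can reach error $\epsilon$ with probability at least $1-\beta/2$ using $O(Q\log(Q/\beta))$ queries, where
$$Q=O\bigg(\Big(\sqrt{\frac{LR^2}\epsilon}+\frac{cR}\epsilon\log\frac1\beta+\frac{L\Delta}{c^2}\Big)\log\Big(2+\frac{LR}c\Big)\bigg).$$

*Proof.* Put
$$\ell=\ln\frac4\beta,\qquad\eta=\min\Big\{\frac1{2L},\frac\epsilon{1728c^2\ell^2}\Big\},\qquad A_0=\frac{R^2}\Delta,\qquad z_0=0.$$
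Let $\alpha_t>0$ solve $\alpha_t^2=\eta(A_t+\alpha_t)$, and let $A_{t+1}=A_t+\alpha_t$. Iterate
$$x_t=\frac{A_ty_t+\alpha_tz_t}{A_{t+1}},\qquad\tilde x_t=\mathrm{Unclip}(x_t),$$
$$y_{t+1}=\tilde x_t-2\eta v_t,\qquad z_{t+1}=\Pi_{\mathcal B(0,R)}(z_t-\alpha_tv_t),$$
where $v_t$ is one fresh answer of the oracle at $\tilde x_t$. Stop at the first $N$ with $A_N\ge3R^2/\epsilon$ and return $y_N$.

The increments of $\sqrt{A_t}$ lie in $[\sqrt\eta/2,\sqrt\eta]$. Hence
$$N=O\big(\sqrt{LR^2/\epsilon}+cR\ell/\epsilon\big),\qquad A_N\le12R^2/\epsilon,\qquad\alpha_tc\le c\sqrt{\eta A_N}\le R/(12\ell).$$
We first analyze an ideal process in which every estimate violating (19) is replaced by the exact clipped gradient. Lemma C.7 then applies to every call. Let $P_t\ge0$ be its value of $P$ at iteration $t$.

**Potential.** Write $g_t=\nabla f(\tilde x_t)$ and $\chi_t=v_t-g_t$. Smoothness, convexity and the projection give, respectively,
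$$
\begin{aligned}
f(y_{t+1})&\le f(\tilde x_t)-\eta\|g_t\|^2+\eta\|\chi_t\|^2,\\
A_{t+1}f(\tilde x_t)-A_tf(y_t)-\alpha_tf^\star&\le-A_{t+1}P_t+\alpha_t\langle g_t,z_t-x^\star\rangle,\\
\alpha_t\langle v_t,z_t-x^\star\rangle&\le\tfrac12\|z_t-x^\star\|^2-\tfrac12\|z_{t+1}-x^\star\|^2+\alpha_t^2\big(\|g_t\|^2+\|\chi_t\|^2\big).
\end{aligned}
$$
Let $\Phi_t=A_t(f(y_t)-f^\star)+\frac12\|z_t-x^\star\|^2$, so $\Phi_0\le\frac32R^2$. Since $\eta A_{t+1}=\alpha_t^2$,
$$\Phi_{t+1}+A_{t+1}P_t\le\Phi_t+X_t,\qquad X_t=-\alpha_t\langle\chi_t,z_t-x^\star\rangle+2\alpha_t^2\|\chi_t\|^2. \tag{21}$$

**Noise.** Condition on everything before $v_t$ is drawn. Since $\|g_t\|\le c/2$, Lemma A.1(c) and (4) give
$$\|\chi_t\|\le2c,\qquad\mathbb E\|\chi_t\|^2\le4\delta c,\qquad\|\mathbb E\chi_t\|\le\mathbb E(\|\zeta\|-c/2)_+\le\delta.$$
Put $b=R^2/(2\ell)$. Using $\|z_t-x^\star\|\le2R$ and the bound on $\alpha_tc$,
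$$|X_t|\le3\alpha_tR\|\chi_t\|\le b,\qquad\mathbb EX_t\le3\alpha_t\delta R,\qquad\mathbb EX_t^2\le6b\,\alpha_t\delta R.$$
As $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(X_t/b)\le\exp(9\alpha_t\delta R/b)$.

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\beta/4$, all partial sums of the $X_t$ are at most $9\delta RA_N+b\ell\le\frac32R^2$. On this event, (21) yields
$$f(y_N)-f^\star\le\epsilon,\qquad\sum_tP_t\le3\Delta,\qquad f(y_t)-f^\star\le3\Delta\ \text{ for all }t.$$

**Cost.** On the same event, convexity gives $f(x_t)-f^\star\le\max\{3\Delta,2LR^2\}\le15LR^2$. Hence $\|\nabla f(x_t)\|\le6LR$. By Lemma C.7, the ideal process uses at most $Q$ estimates, for a suitable constant in $Q$.

Run the real process with $k=\lceil18\ln(4Q/\beta)\rceil$, and abort it if it requests more than $Q$ estimates. With probability at least $1-\beta/4$, all its estimates satisfy (19), and it coincides with the ideal process until it stops. A union bound finishes the proof. ∎

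### C.4 Combining the two parts (Theorem 3.2)

Take $C=\max\{108,\,4C_1,\,2C_0C_1\}$ and $\delta=\epsilon/(CR)$, so that $\delta\ge\delta_c$.

Clipping an answer again simulates any smaller threshold. We may therefore replace $c$ by
$$\min\big\{c,\ \max\{\delta,(\sigma^p/\delta)^{1/(p-1)}\}\big\}.$$
Condition (4) still holds, and now
$$cR/\epsilon=O_p\big(1+(\sigma R/\epsilon)^{p/(p-1)}\big). \tag{22}$$

Let $T=\sqrt{LR^2/\epsilon}$. Let $K\ge16$ be the smallest integer with $C_1LR^2\ln K/K^4\le\epsilon/4$. Then $T\le K^2=\tilde O(T)$. Proposition C.6 uses $\tilde O(T)$ queries. With probability at least $1-\beta/2$, it returns a point with error at most
$$\frac\epsilon2+\frac{C_1cR\ln K}K.$$
If the second term is at most $\epsilon/2$, we return this point.

Otherwise
$$cR>\frac{\epsilon K}{2C_1\ln K}\ge\frac\epsilon{2C_1}.$$
This gives $c\ge C_0\delta$ and $LR/c=O(T^2)$. The error of the point is at most
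$$\Delta=\min\{2C_1cR\ln K/K,\ 5LR^2\},$$
and $\Delta\ge\epsilon$. So Proposition C.8 applies. Moreover,
$$\frac{L\Delta}{c^2}\le\frac{2C_1LR\ln K}{cK}\le\frac{4C_1^2\,T^2\ln^2K}{K^2}=\tilde O(T).$$
With (22), the total number of queries is $\tilde O(N^\star(\epsilon))$. The total failure probability is at most $\beta$. ∎

### C.5 Lower bound (Theorem 3.1)

Let $\bar c=\max\{c,\sigma\}$, so that $\delta_c=\sigma^p/\bar c^{\,p-1}$. Let $\pi=\delta_c/(25\bar c)\le1/25$. Let $\xi$ take each of the values $\pm1$ with probability $\pi/2$, and the value $0$ otherwise. For $a>0$ and $\theta\in[-1,1]$, define
$$g_\theta(x,\xi)=ax+3\bar c\,\xi+\theta\xi^2(\bar c-a|x|)_+.$$
This is nondecreasing and $2a$-Lipschitz in $x$, so it is the derivative of a convex $2a$-smooth sample loss. Its mean is
$$f_\theta'(x)=ax+\pi\theta(\bar c-a|x|)_+,$$
whose slope lies in $[24a/25,\,26a/25]$.

The noise has absolute value at most $4\bar c$ if $\xi\ne0$, and at most $\pi\bar c$ if $\xi=0$. Its $p$-th moment is at most $17\pi\bar c^{\,p}\le\sigma^p$.

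**The oracle does not depend on $\theta$.** The parameter $\theta$ enters only when $\xi\neq0$ and $a|x|<\bar c$. There $|ax+\theta(\bar c-a|x|)|\le\bar c$, so $\operatorname{clip}_c(g_\theta(x,\xi))=c\,\xi$.

The output $\hat x$ therefore has the same law for every $\theta$. Fix $s\in(0,\delta_c/25]$ and take $\theta=\pm25s/\delta_c$, so that $|f_\theta'(0)|=s$. For one of the two signs, $\theta\hat x\ge0$ with probability at least $1/2$. On this event,
$$|f_\theta'(\hat x)|\ge s,\qquad f_\theta(\hat x)-f_\theta^\star\ge f_\theta(0)-f_\theta^\star\ge\frac{25s^2}{52a}.$$
The minimizer has absolute value at most $25s/(24a)$.

**Convex case.** Take $s=\min\{\delta_c,LR\}/25$ and $a=2s/R$. Then $2a\le L$ and $|x^\star|\le R$. The error is at least $25sR/104=\min\{\delta_cR,LR^2\}/104$.

**Strongly convex case.** Take $s=\min\{\delta_c,\mu R\}/25$ and $a=2\mu$. Then $f_\theta$ is $\mu$-strongly convex, $2a\le L$ and $|x^\star|\le R$. The error is at least $25s^2/(104\mu)=\min\{\delta_c^2/\mu,\mu R^2\}/2600$. ∎
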